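# A short convergence proof for Tikhonov replacement functionals under cone and source conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the iteration of Ramlau and Teschke, which minimizes the Tikhonov functional of a nonlinear operator equation by way of replacement functionals. The operator is strongly continuous, has a Lipschitz continuous derivative and satisfies the tangential cone condition with constant one. A solution satisfies a source condition with a small source element, and the regularization parameter is not too small compared with the noise level. We give a short proof of their theorem that the iterates then converge in norm to the global minimizer, which is the only critical point. Both assertions follow from one inequality for a single step. The argument needs no second derivative and no subsequences of the iterates, and it yields a linear rate from every starting point.

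## 1 Introduction

Let $F:X\to Y$ be a nonlinear operator between real Hilbert spaces. We wish to solve

$$F(x)=y \tag{1.1}$$

from data $y^\delta$ with

$$\|y^\delta-y\|\le\delta. \tag{1.2}$$

When (1.1) is ill-posed, it has to be regularized. One possibility is to stop an iterative method early. The analysis of such methods usually restricts the nonlinearity of $F$. For the Landweber iteration, Hanke, Neubauer and Scherzer [4] used the tangential cone condition to show that the error decreases up to the stopping index.

Another possibility is to take a global minimizer $x_\alpha^\delta$ of the Tikhonov functional

$$J_\alpha(x)=\|y^\delta-F(x)\|^2+\alpha\|x-\bar x\|^2,\qquad \alpha>0. \tag{1.3}$$

Error estimates for $x_\alpha^\delta$ are classical [2, 3, 7], but computing it is difficult because $J_\alpha$ need not be convex. Under a source condition, $J_\alpha$ has convexity properties near $x^\delta_\alpha$. They are exploited by Ramlau's TIGRA method and its successors [6, 8, 11], which must first bring the iterates into that neighborhood.

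Ramlau and Teschke [10] instead adapted the surrogate functionals of Daubechies, Defrise and De Mol [1] to nonlinear operators; see [9] for a version with sparsity constraints. Their main result is that, under cone and source conditions and for suitable $\alpha$, the iterates converge in norm to $x_\alpha^\delta$ from any starting point. Their proof extracts weakly convergent subsequences and shows that these converge strongly to critical points. A separate argument, which compares integral remainders involving $F''$, shows that there is only one critical point. We are not aware of a later simplification.

In this paper we replace both arguments by one computation. We subtract the Euler equation of $J_\alpha$ from that of the replacement functional and test with the new error. After the cone condition has been applied, the terms that involve the step combine to

$$C\|x_{k+1}-x_k\|^2-\|F(x_{k+1})-F(x_k)\|^2 .$$

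This is exactly the term that was added to $J_\alpha$ to form the replacement functional, and it is nonnegative by the choice of $C$. Hence every step contracts the distance to $x_\alpha^\delta$. Any other critical point would provide a step that does not move, so there is none.

Several ingredients are known. Lemma 1 condenses estimates from [10, Sections 3 and 4], and Lemma 3 is the estimate of Engl, Kunisch and Neubauer [3]; both are proved here in full. Following the distance to the target is the strategy of [4], and is used locally for $J_\alpha$ in [6, 8, 11]. Squaring the cone condition and using the resulting square to absorb a cross term appears in Kindermann [5, proof of Lemma 2.7]. Our contribution is the observation, made in Lemma 2, that this device fits the replacement functional exactly.

Section 2 fixes the assumptions and recalls the result of [10]. Section 3 treats one step of the iteration, and Section 4 proves the main theorem. In Section 5 we deduce the convergence rates for three parameter choice rules with explicitly restricted constants.

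## 2 The setting of the problem

Given $x_0\in X$ and $C>0$, the replacement functional and the iteration are

$$\tilde J_\alpha(x,a)=J_\alpha(x)+C\|x-a\|^2-\|F(x)-F(a)\|^2,\qquad x_{k+1}=\arg\min_x\tilde J_\alpha(x,x_k). \tag{2.1}$$

Throughout, $F$ is Fréchet differentiable on all of $X$ and

$$\|F'(x)-F'(\tilde x)\|\le L\|x-\tilde x\|. \tag{2.2}$$

Integration along a segment gives

$$R(x,h):=F(x+h)-F(x)-F'(x)h,\qquad \|R(x,h)\|\le\tfrac L2\|h\|^2. \tag{2.3}$$

A point $z$ is *critical* for $J_\alpha$ if

$$\alpha(z-\bar x)=F'(z)^*(y^\delta-F(z)). \tag{2.4}$$

Every minimizer is critical.

Let $K=\{x:\alpha\|x-\bar x\|^2\le J_\alpha(x_0)\}$ and $M=\sup_{x\in K}\|F'(x)\|$, which is finite by (2.2). We always take

$$C\ge M^2+L\sqrt{J_\alpha(x_0)}. \tag{2.5}$$

The constant in [10] is $\max\{4,\,2\tilde M^2,\,2L\sqrt{J_\alpha(x_0)}\}$, where $\tilde M$ is the supremum of $\|F'\|$ over a ball containing $K$. It therefore satisfies (2.5).

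The remaining hypotheses are strong continuity, the cone condition and a source condition:

$$u_n\rightharpoonup u\ \Longrightarrow\ F(u_n)\to F(u), \tag{2.6}$$

$$\|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le\|F(x)-F(\tilde x)\|\quad\text{for all }x,\tilde x\in X, \tag{2.7}$$

$$F(x^\dagger)=y,\qquad x^\dagger-\bar x=F'(x^\dagger)^*\omega . \tag{2.8}$$

The main result of [10] (Theorem 14 there, combined with Lemma 11 and Theorem 12) assumes these conditions with

$$L\|\omega\|<\tfrac13,\qquad \alpha=\delta/\eta,\quad 0<\eta\le\|\omega\|. \tag{2.9}$$

It also assumes that $F$ is twice differentiable and that

$$u_n\rightharpoonup u\ \Longrightarrow\ F'(u_n)^*w\to F'(u)^*w\quad\text{for all }w\in Y. \tag{2.10}$$

Its conclusion is that (2.4) has exactly one solution, namely $x_\alpha^\delta$, and that $x_k\to x_\alpha^\delta$ in norm. We prove this without the last two assumptions.

## 3 On a single step of the iteration

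Only (2.2) and (2.5) are needed in this section.

**Lemma 1** *Let $J_\alpha(a)\le J_\alpha(x_0)$. Then $\tilde J_\alpha(\cdot,a)$ has a unique minimizer $b$, and*

$$C(b-a)+\alpha(b-\bar x)=F'(b)^*(y^\delta-F(a)), \tag{3.1}$$

$$\|F(b)-F(a)\|^2\le C\|b-a\|^2, \tag{3.2}$$

$$J_\alpha(b)+\alpha\|b-a\|^2\le J_\alpha(a). \tag{3.3}$$

*Proof.* Put $r=y^\delta-F(a)$. The hypothesis gives $a\in K$ and, by (2.5), $C\ge M^2+L\|r\|$. Expanding the residual in (2.1), we get

$$\tilde J_\alpha(x,a)=\|r\|^2-2\langle r,F(x)-F(a)\rangle+C\|x-a\|^2+\alpha\|x-\bar x\|^2. \tag{3.4}$$

The map

$$\Phi(x)=\frac{F'(x)^*r+Ca+\alpha\bar x}{C+\alpha}$$

has Lipschitz constant at most $L\|r\|/(C+\alpha)<1$. Its fixed point $b$ satisfies (3.1). Hence the linear terms cancel when (3.4) is expanded about $b$:

$$\tilde J_\alpha(b+h,a)-\tilde J_\alpha(b,a)=(C+\alpha)\|h\|^2-2\langle r,R(b,h)\rangle\ge\alpha\|h\|^2 .$$

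So $b$ is the unique minimizer. Taking $h=a-b$ and writing $t=\|b-a\|$, we obtain

$$\tilde J_\alpha(b,a)+\alpha t^2\le J_\alpha(a). \tag{3.5}$$

By (2.3), $\|F(b)-F(a)\|\le Mt+\frac L2t^2$. Inserting this in (3.4) gives

$$\tilde J_\alpha(b,a)-\alpha\|b-\bar x\|^2\ge\|r\|^2-2\|r\|Mt+(C-L\|r\|)t^2\ge(\|r\|-Mt)^2\ge0 .$$

Together with (3.5), this shows $b\in K$. As $K$ is convex, $\|F(b)-F(a)\|\le Mt$, which implies (3.2). Thus $J_\alpha(b)\le\tilde J_\alpha(b,a)$, and (3.5) yields (3.3). ∎

By (3.3), the hypothesis of the lemma passes from $a$ to $b$. The iteration (2.1) is therefore well defined, stays in $K$, and satisfies (3.1)–(3.3) with $(a,b)=(x_k,x_{k+1})$. The proof also shows that each step can be computed by iterating the contraction $\Phi$.

## 4 Convergence of the iteration

We begin with the inequality on which both convergence and uniqueness rest.

**Lemma 2** *Assume (2.7). If $z$ is a critical point of $J_\alpha$ and $a,b\in X$ satisfy (3.1) and (3.2), then*

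$$\bigl(C+2\alpha-2L\|y^\delta-F(z)\|\bigr)\,\|b-z\|^2\le C\,\|a-z\|^2. \tag{4.1}$$

*Proof.* Put $u=F'(b)(b-z)$. Subtract (2.4) from (3.1) and take the inner product with $2(b-z)$:

$$2C\langle b-a,b-z\rangle+2\alpha\|b-z\|^2=2\langle F(z)-F(a),u\rangle+2\langle y^\delta-F(z),(F'(b)-F'(z))(b-z)\rangle. \tag{4.2}$$

By (2.2), the last term is at most $2L\|y^\delta-F(z)\|\,\|b-z\|^2$.

Condition (2.7) with $x=z$ and $\tilde x=b$ reads $\|F(z)-F(b)+u\|\le\|F(z)-F(b)\|$. Squaring it gives $2\langle F(z)-F(b),u\rangle\le-\|u\|^2$. Consequently, by (3.2),

$$2\langle F(z)-F(a),u\rangle\le2\langle F(b)-F(a),u\rangle-\|u\|^2\le\|F(b)-F(a)\|^2\le C\|b-a\|^2 .$$

Insert both bounds in (4.2) and use

$$2\langle b-a,b-z\rangle=\|b-a\|^2+\|b-z\|^2-\|a-z\|^2 .$$

The terms $C\|b-a\|^2$ cancel, and (4.1) remains. ∎

Thus we only need one critical point with $L\|y^\delta-F(z)\|<\alpha$. The classical estimate of [3] supplies it.

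**Lemma 3** *Assume (2.6) and (2.8) with $L\|\omega\|\le1$. Then $J_\alpha$ has a global minimizer. For any such minimizer $z$, the residual $\rho=\|y^\delta-F(z)\|$ satisfies*

$$\rho^2+\alpha(1-L\|\omega\|)\|z-x^\dagger\|^2\le\delta^2+2\alpha\|\omega\|(\rho+\delta). \tag{4.3}$$

*In particular, $\rho\le\delta+2\alpha\|\omega\|$.*

*Proof.* The functional $J_\alpha$ is coercive and, by (2.6), weakly sequentially lower semicontinuous, so it has a minimizer $z$. With $e=z-x^\dagger$, the inequality $J_\alpha(z)\le J_\alpha(x^\dagger)$ and (2.8) give

$$\rho^2+\alpha\|e\|^2\le\delta^2-2\alpha\langle\omega,F'(x^\dagger)e\rangle .$$

By (1.2) and (2.3), $\|F'(x^\dagger)e\|\le\rho+\delta+\frac L2\|e\|^2$, and (4.3) follows. It implies $(\rho-\delta)(\rho+\delta)\le2\alpha\|\omega\|(\rho+\delta)$, and hence the last assertion. ∎

We can now prove the main result.

**Theorem 4** *Let $F$ satisfy (2.2), (2.6) and (2.7). Assume the source condition (2.8) and*

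$$\gamma:=\alpha-L(\delta+2\alpha\|\omega\|)>0. \tag{4.4}$$

*This holds in particular under (2.9). Then $J_\alpha$ has exactly one critical point, which is its unique global minimizer $x_\alpha^\delta$. For every $x_0\in X$ and every $C>0$ with (2.5), the iterates (2.1) satisfy*

$$\|x_k-x_\alpha^\delta\|^2\le\Bigl(\frac{C}{C+2\gamma}\Bigr)^k\|x_0-x_\alpha^\delta\|^2. \tag{4.5}$$

*Proof.* Under (2.9) we have $\delta\le\alpha\|\omega\|$, so $\gamma\ge\alpha(1-3L\|\omega\|)>0$.

Condition (4.4) implies $L\|\omega\|<\frac12$. By Lemma 3 there is a global minimizer $z$ with $\alpha-L\|y^\delta-F(z)\|\ge\gamma$. By Lemma 2,

$$(C+2\gamma)\|b-z\|^2\le C\|a-z\|^2$$

whenever $a,b$ satisfy (3.1) and (3.2). The choice $(a,b)=(x_k,x_{k+1})$ gives (4.5). If $x$ is any critical point, then $(a,b)=(x,x)$ satisfies (3.1) and (3.2) as well, and so $x=z$. ∎

This completes the proof of the theorem of Ramlau and Teschke. On their way to it they also obtain a statement that needs neither (2.7) nor (2.8), namely [10, Lemma 11 and Theorem 12]. We have not used it, but for completeness we derive it from Lemma 1, essentially by their argument.

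**Proposition 5** *Assume (2.2), (2.5), (2.6) and (2.10). Every subsequence of $(x_k)$ has a subsequence that converges in norm to a critical point of $J_\alpha$. If one such limit is isolated among all of them, the whole sequence converges to it.*

*Proof.* Summing (3.3) gives $\|x_{k+1}-x_k\|\to0$. Since $K$ is bounded, every subsequence contains a further one with $x_{k_j}\rightharpoonup z$, and then also $x_{k_j-1}\rightharpoonup z$. Take $(a,b)=(x_{k_j-1},x_{k_j})$ in (3.1). By (2.6), (2.10) and $\|F'(x_{k_j})\|\le M$,

$$\alpha(x_{k_j}-\bar x)\to F'(z)^*(y^\delta-F(z))\quad\text{in norm}.$$

So $x_{k_j}\to z$, and $z$ is critical.

Suppose that $x_k\not\to z$, and let $0<s<\limsup\|x_k-z\|$. The numbers $\|x_k-z\|$ cross the level $s$ infinitely often, with increments tending to zero. They therefore tend to $s$ along a subsequence, and the first part yields a limit point at distance $s$ from $z$. As $s$ can be arbitrarily small, $z$ is not isolated. ∎

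## 5 Application to parameter choice rules

Whenever (4.4) holds, the iteration computes $x_\alpha^\delta$, so the error estimates of Tikhonov regularization apply to its limit. This is how order optimality is obtained in [10, Theorem 15]. That theorem leaves some constants in the parameter rules unspecified, although it relies on (2.9). We specify constants that guarantee (4.4), and make no claim for other choices.

The rates themselves are classical [2, 3, 7]. The lower bound on the parameters in (III) is of the kind used for TIGRA; compare [11, Proposition 4.2].

**Corollary 6** *Assume (2.2) and (2.6)–(2.8) with $L\|\omega\|<\frac13$. For $\delta>0$, choose $\alpha$ by one of the following rules.*

*(I) $\alpha=\delta/\eta$ with a fixed $0<\eta\le\|\omega\|$.*

*(II) $\alpha\sim\delta^{2/(2\nu+1)}$, where $\delta$ is sufficiently small and, in addition, $x^\dagger-\bar x=(F'(x^\dagger)^*F'(x^\dagger))^\nu v$ for some $v\in X$ and $\frac12<\nu\le1$.*

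*(III) $\alpha$ is the first of the numbers $\alpha_n=\alpha_0q^n$ for which the limit of the iteration has residual at most $c\delta$. Here $\alpha_0\|\omega\|\ge\delta$, and $c,q$ are fixed with $0<q<1$ and $q(c-1)\ge2$.*

*For every parameter used, the iteration (2.1), with any $x_0$ and any $C>0$ satisfying (2.5), converges to the global minimizer. The search in (III) terminates. As $\delta\to0$, the error $\|x_\alpha^\delta-x^\dagger\|$ is $O(\sqrt\delta)$ under (I) and (III), and $O(\delta^{2\nu/(2\nu+1)})$ under (II).*

Rule (I) is the endpoint $\nu=\frac12$ of rule (II).

*Proof.* Write $\lambda=L\|\omega\|$, $e=x_\alpha^\delta-x^\dagger$, $r=y^\delta-F(x_\alpha^\delta)$ and $\rho=\|r\|$. Since $2\alpha\|\omega\|\rho-\rho^2\le\alpha^2\|\omega\|^2$, inequality (4.3) gives

$$\alpha(1-\lambda)\|e\|^2\le(\delta+\alpha\|\omega\|)^2. \tag{5.1}$$

(I) Theorem 4 applies, and (5.1) gives the rate.

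(II) Here $\delta/\alpha\to0$, so (4.4) holds for small $\delta$. With $A=F'(x^\dagger)$, equation (2.4) becomes

$$(A^*A+\alpha I)e=-\alpha(A^*A)^\nu v+A^*\bigl(y^\delta-y-R(x^\dagger,e)\bigr)+(F'(x_\alpha^\delta)-A)^*r .$$

For $s\ge0$ we have $\alpha s^\nu/(s+\alpha)\le\alpha^\nu$ and $\sqrt s/(s+\alpha)\le1/(2\sqrt\alpha)$. The spectral theorem therefore yields

$$\|e\|\le\alpha^\nu\|v\|+\frac{\delta}{2\sqrt\alpha}+\Bigl(\frac{L\|e\|}{4\sqrt\alpha}+\frac{L\rho}{\alpha}\Bigr)\|e\| .$$

By (5.1) and Lemma 3, the upper limit of the bracket as $\delta\to0$ is at most $\lambda/(4\sqrt{1-\lambda})+2\lambda<1$. Hence $\|e\|=O(\alpha^\nu+\delta/\sqrt\alpha)$, which is the stated rate.

(III) Suppose that $\alpha_n\|\omega\|\ge\delta$, so that Theorem 4 applies to $\alpha_n$. If the search does not stop there, Lemma 3 gives $c\delta<\delta+2\alpha_n\|\omega\|$, and thus

$$\alpha_{n+1}\|\omega\|>q(c-1)\delta/2\ge\delta .$$

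By induction, every parameter used satisfies $\alpha_n\|\omega\|\ge\delta$. Since $\alpha_n\to0$, the search terminates. At termination $\rho\le c\delta$, and (4.3) gives

$$(1-\lambda)\|e\|^2\le\delta^2/\alpha+2(c+1)\|\omega\|\delta\le(2c+3)\|\omega\|\delta .\qquad∎$$
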